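# The best forcing term that polynomial time methods can guarantee for the quadratic model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear system of equations; Halley class; Inexact methods; Forcing term; Kantorovich condition; NP-hardness

## Abstract

A method in the Halley class computes its step by reducing the residual of the quadratic Taylor model by a factor, the forcing term. Steihaug and Suleiman showed that this factor governs the rate of convergence. We determine how small it can be made, in the Euclidean norm, when the Jacobian is nonsingular and the model has a zero. Let $h$ and $\theta$ bound the length of the Newton step and the distance to the zero, both multiplied by a bound on $\|F'(x)^{-1}F''(x)\|$, and put
$$\eta^*=\max\Big\{0,\;1-\frac{1}{\min\{2h,\theta^2\}}\Big\}.$$
Every fixed forcing term above $\eta^*$ can be reached in polynomial time with one factorization. Unless P = NP, no polynomial time method can guarantee a forcing term below $\eta^*$ in all dimensions, even if the zero is nonsingular. The condition numbers of the Jacobians in this lower bound grow polynomially with the dimension. Under the exponential time hypothesis the same bound holds with bounded condition numbers, provided that singular zeros are admitted.

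## 1. Introduction

We study methods that use first and second derivatives of a smooth function $F:\mathbb R^n\to\mathbb R^n$ to solve
$$F(x)=0. \tag{1}$$
A method in the Halley class [9] takes the step $s_k=s_k^{(1)}+s_k^{(2)}$ from the iterate $x_k$, where
$$F'(x_k)s_k^{(1)}=-F(x_k),\qquad \big(F'(x_k)+\alpha F''(x_k)s_k^{(1)}\big)s_k^{(2)}=-\tfrac12F''(x_k)s_k^{(1)}s_k^{(1)}. \tag{2}$$
This form is due to Gundersen and Steihaug [8]. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. Taking $\alpha=1$ and doubling the second right hand side gives Schröder's method.

Steihaug and Suleiman [16] treat all of these as approximate solvers for the quadratic model
$$T_k(s)=F(x_k)+F'(x_k)s+\tfrac12F''(x_k)ss. \tag{3}$$
In analogy with inexact Newton methods [4], their framework accepts any step with $\|s_k\|=O(\|F(x_k)\|)$ and
$$\|T_k(s_k)\|\le\eta_k\|F(x_k)\|. \tag{4}$$
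Near a nonsingular solution, forcing terms $\eta_k\le\eta<1$ give linear convergence, and $\eta_k=O(\|F(x_k)\|^{p-1})$ gives Q-order at least $\min\{3,p\}$. They also show that one factorization of $F'(x_k)$ is enough to obtain third order.

The framework leaves room for much stronger solvers than (2). If $F$ is quadratic, an exact zero of the model solves (1) in one step from any starting point. It is therefore natural to ask which forcing terms an efficient solver can guarantee when $x_k$ is not very close to a solution. To make sure that the obstacle is computational, we assume that the model has a zero $s^*$. We measure the difficulty by numbers $h$ and $\theta$ such that
$$\|F'(x_k)^{-1}F''(x_k)\|\le K,\qquad K\|F'(x_k)^{-1}F(x_k)\|\le h,\qquad K\|s^*\|\le\theta. \tag{5}$$
Here $h$ is the affine invariant Kantorovich parameter [6], and all norms are Euclidean. We show that, unless P = NP, the infimum of the forcing terms that can be guaranteed in polynomial time is
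$$\eta^*=\max\Big\{0,\;1-\frac1\mu\Big\},\qquad \mu=\min\{2h,\theta^2\}. \tag{6}$$
In particular, knowing that the model has a zero stops being useful at $\theta=\sqrt{2h}$. For $h>\frac12$ this is the modulus of the complex zeros of the Kantorovich majorant $h-t+\frac12t^2$.

Section 2 shows that a fixed-point iteration with one factorization comes arbitrarily close to $\eta^*$. The matching lower bound is proved in Section 3. It uses scaled equations, so Section 4 treats well conditioned models. Section 5 compares the methods (2) with the optimal value.

## 2. An attainable forcing term

We drop the index $k$ and write
$$T(s)=b+Js+\tfrac12Hss,$$
where $H$ is a symmetric bilinear map with norm $\|H\|=\max\{\|Huv\|:\|u\|=\|v\|=1\}$. The condition number is $\kappa(J)=\|J\|\|J^{-1}\|$.

**Standard Assumptions 1.** The matrix $J$ is nonsingular and $b\ne0$. A number $K>0$ is given with $\|J^{-1}H\|\le K$ and $K\|J^{-1}b\|\le h$. There is an $s^*$ with $T(s^*)=0$ and $K\|s^*\|\le\theta$.

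In statements about running time, $h$ and $\theta$ are fixed positive rationals, and we also allow $\theta=\infty$. The input consists of $b$, $J$, $H$ and $K$ with rational entries, in any dimension. Time is counted in bit operations.

Put
$$f=KJ^{-1}b,\qquad B=K^{-1}J^{-1}H,\qquad P(w)=w+\tfrac12Bww.$$
Then $\|f\|\le h$, $\|B\|\le1$ and
$$T(s)=K^{-1}J\big(f+P(Ks)\big). \tag{7}$$
Since $B$ is symmetric, $Bww-Bzz=B(w+z)(w-z)$. Hence
$$\|Bww-Bzz\|\le\|w+z\|\,\|w-z\|. \tag{8}$$

We will follow the Newton path $T(s)=(1-\tau)b$, that is, $P(w)=-\tau f$. The next inequality lets a zero outside the unit ball control the path inside it.

**Lemma 1.** *If $\|z\|<\|w\|\le1$ and $0\le\lambda\le1$, then*
$$\|w-\lambda z\|>\tfrac12\|w+z\|\,\|w-z\|.$$

**Proof.** The left hand side is homogeneous of degree one in $(w,z)$ and the right hand side is homogeneous of degree two. It is therefore enough to take $\|w\|=1$. If $w^Tz<0$, replacing $z$ by $-z$ preserves the right hand side and does not increase the left hand side. So we may write $\|z\|=r<1$ and $w^Tz=rc$ with $0\le c\le1$. Then
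$$\|w-\lambda z\|^2=1-c^2+(c-\lambda r)^2.$$

If $c\ge r$, this is smallest at $\lambda=1$. The claim follows from $w\ne z$ and $\frac12\|w+z\|<1$.

If $c<r$, we use $\frac14\|w+z\|^2\|w-z\|^2=\frac14(1+r^2)^2-r^2c^2$ to get
$$\|w-\lambda z\|^2-\tfrac14\|w+z\|^2\|w-z\|^2\ge(1-r^2)\Big(\frac{3+r^2}{4}-c^2\Big)>0.\qquad\square$$

**Lemma 2.** *Under Standard Assumptions 1, let $0<\tau\le1$ and $\tau\mu<1$. Then $P(w)=-\tau f$ has a solution with $\|w\|\le\sqrt{\tau\mu}$.*

**Proof.** Let $\rho=\sqrt{\tau\mu}<1$. Suppose first that $\mu=2h$. The map
$$\Phi(w)=-\tau f-\tfrac12Bww$$
takes the ball $\|w\|\le\rho$ into itself, because $\tau h+\frac12\rho^2=\rho^2\le\rho$. By (8) it is a contraction there, and its fixed point is the required solution.

Suppose next that $\mu=\theta^2$. Put $w^*=Ks^*$, so that $P(w^*)=-f$ and $\|w^*\|\le\theta$. Let $0\le\sigma\le\tau$, and let $w$ be any solution of $P(w)=-\sigma f$ with $\|w\|\le1$. With $\lambda=\sqrt\sigma$ and $z=\lambda w^*$ we have
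$$w+\tfrac12Bww=\sigma P(w^*)=\lambda z+\tfrac12Bzz.$$
By (8), $\|w-\lambda z\|\le\frac12\|w+z\|\|w-z\|$. Lemma 1 then forces $\|w\|\le\|z\|\le\rho$.

Now consider the set of $\sigma\in[0,\tau]$ for which $P(w)=-\sigma f$ has a solution with $\|w\|\le\rho$. It contains $0$, and it is closed by compactness. At such a solution $P'(w)=I+Bw$ is nonsingular. The implicit function theorem gives solutions of norm less than one for all nearby $\sigma$, and for $\sigma\in[0,\tau]$ we have just seen that their norm is at most $\rho$. The set is thus also open in $[0,\tau]$, so it contains $\tau$. $\square$

This point on the path can be computed by reusing the factorization of $J$, as in the modified Halley class of [16].

> **Algorithm 2.1: Computing the step**
>
> Given $\tau$, $R$, $j$ and a factorization of $J$. Let $d_0=0$.
>
> **for** $l=0,1,\dots,j-1$ **do**
>
> 1. Solve $Jp_l=(1-\tau)b-T(d_l)$.
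> 2. Let $d_{l+1}$ be the projection of $d_l+p_l$ on the ball $\|d\|\le R/K$.
>
> **end**
>
> Return $s=d_j$.

If $\tau=1$ and the projection is inactive, then $d_1$ is the Newton step and $d_2$ is the Chebyshev step.

**Theorem 1.** *Under Standard Assumptions 1, let $0<\tau\le1$ and $\sqrt{\tau\mu}\le R<1$. The step from Algorithm 2.1 satisfies $\|s\|\le4\|J^{-1}b\|$ and*
$$\|T(s)\|\le\big(1-\tau+4\kappa(J)R^j\big)\|b\|. \tag{9}$$
*For $0<\varepsilon<1$, the forcing term $\eta^*+\varepsilon$ is reached with one factorization and $\lceil4\varepsilon^{-1}\ln(16\kappa(J)/\varepsilon)\rceil$ inner iterations. A step with this forcing term can be computed in time polynomial in $1/\varepsilon$ and the input length.*

**Proof.** Let $w$ be the solution in Lemma 2 and put $w_l=Kd_l$. By (7), $w_{l+1}$ is the projection of $\Phi(w_l)$ on the ball of radius $R$. The projection is nonexpansive and fixes $w=\Phi(w)$. Hence (8) gives
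$$\|w_j-w\|\le R^j\|w\|.$$
From $\|w\|\le\|f\|+\frac12\|w\|^2$ and $\|w\|\le1$ we get $\|w\|\le2\|f\|$. Thus $\|w_j\|\le4\|f\|$, which is the bound on $s$. By (7) and (8),
$$\|T(s)-(1-\tau)b\|\le K^{-1}\|J\|\,\|P(w_j)-P(w)\|\le2K^{-1}\|J\|\,\|w_j-w\|\le4\kappa(J)R^j\|b\|.$$
This proves (9).

Choose $\tau=(1-\varepsilon/2)(1-\eta^*)$ and $R=1-\varepsilon/4$. Then $\tau\mu\le1-\varepsilon/2\le R^2$ and $1-\tau\le\eta^*+\varepsilon/2$. For the stated $j$ we have $4\kappa(J)R^j\le\varepsilon/4$, so the relative residual is at most $\eta^*+3\varepsilon/4$.

In finite precision, replace each new $w_l$ by a dyadic point of the ball within distance $\xi=\varepsilon^2K\|b\|/(32\|J\|)$ of it. This adds at most $\xi/(1-R)$ to the bound on $\|w_j-w\|$, and hence at most $\varepsilon/4$ to the relative residual. Both $\log(1/\xi)$ and $\log\kappa(J)$ are polynomially bounded, which proves the last claim. $\square$

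The case $\mu=2h$ of Lemma 2 is the Kantorovich theorem applied to $T(s)-(1-\tau)b$, a standard argument in continuation methods [5]. The case $\mu=\theta^2$ is a statement about images of balls. Polyak [13] proved that the image of a sufficiently small ball is convex, and for $\theta\le1$ the lemma is a real counterpart of Alexander's criterion for starlike functions [2]. Those results concern balls on which the map is injective. The range needed for (6) is $\theta>1$, where injectivity can fail, and we have not found the bound $\tau<1/\theta^2$ in the literature.

## 3. A lower bound

The starting point is the system
$$\tfrac12(1+t^2-\|y\|^2)=0,\qquad ty=0,\qquad t\in\mathbb R,\quad y\in\mathbb R^m.$$
For $m=1$ this is the complex equation $(t+iy)^2+1=0$. The Newton path from $(a,0)$, where $a>0$, ends at the origin with residual $\frac12$. The zeros form the sphere $t=0$, $\|y\|=1$. We add a small, nearly tangential vector field that removes every zero unless a given combinatorial problem has a solution.

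A *test map with bound $M$* is a polynomial map $g:\mathbb R^m\to\mathbb R^r$ of degree at most two with rational coefficients, where $m$ is even, $r\ge m$, and $M\ge1$ is an integer that bounds $\|g(0)\|$, $\|g'(0)\|$ and $\|g''\|$. We call $g$

- *solvable* if $g(z^*)=0$ for some $z^*$ with $\|z^*\|=1$;
- *separated* if $\|g(z)\|\ge1$ for all $z$.

Since $m$ is even, there is an orthogonal, skew-symmetric $m\times m$ matrix $S$ with entries $0,\pm1$. For $u\in\mathbb R^r$ let $D(u)=\operatorname{diag}(u_1,\dots,u_m)$. Given $a>0$, choose
$$\beta=\max\{1,1/a\},\qquad 0<\omega\le\frac1{10\beta},\qquad\delta=\frac\omega M,\qquad\Lambda=\frac{16}{\delta^4}.$$
For $x=(t,y,u,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^r\times\mathbb R$ define
$$\begin{aligned}
G_1(x)&=\tfrac12(1+t^2-\|y\|^2), & G_2(x)&=ty+\delta vSy+\tfrac14\delta^3D(u)y,\\
G_3(x)&=u-\delta g(y), & G_4(x)&=v-\delta\|u\|^2.
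\end{aligned} \tag{10}$$
The term with $D(u)$ will make the zeros nonsingular. The quadratic system and the starting point are
$$F=(G_1,\Lambda G_2,\Lambda G_3,\Lambda G_4),\qquad x_0=(a,0,u_0,v_0), \tag{11}$$
where $u_0=\delta g(0)$ and $v_0=\delta\|u_0\|^2$. We write $e_1$ for the unit vector in the direction of $t$.

**Lemma 3.** *For the model $T(s)=F(x_0+s)$ the following hold.*

1. *The matrix $J$ is nonsingular, with $\|J\|\le(a+2)\Lambda$ and $\|J^{-1}\|\le2\beta$. Moreover,*
$$\|b\|=\frac{1+a^2}{2},\qquad\|J^{-1}b\|=\frac{1+a^2}{2a},\qquad\|J^{-1}H\|\le K_\omega:=\frac{1/a+6\beta\omega}{1-5\beta\omega}.$$
2. *If $g$ is solvable, then $x^*=(0,z^*,0,0)$ is a zero of $F$, and $\|x^*-x_0\|^2\le1+a^2+2\omega^2$.*
3. *If $g$ is separated, then $\|F(x)\|\ge\frac12$ for all $x$.*

**Proof.** The numbers $\delta$, $\|u_0\|$ and $v_0$ are all at most $\omega$. Part 2 follows by substitution.

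For part 1, let $G=(G_1,G_2,G_3,G_4)$. The scaling in (11) does not affect $J^{-1}b$ or $J^{-1}H$, so these can be computed from $G$. We have $G(x_0)=F(x_0)=\frac12(1+a^2)e_1$ and
$$G'(x_0)=\begin{pmatrix}a&0&0&0\\0&aI+\delta v_0S+\frac14\delta^3D(u_0)&0&0\\0&-\delta g'(0)&I&0\\0&0&-2\delta u_0^T&1\end{pmatrix}=A+E,$$
where $A=\operatorname{diag}(a,aI,I,1)$ and $\|E\|\le5\omega$. Since $\|A^{-1}\|=\beta$ and $5\beta\omega\le\frac12$, the matrix $G'(x_0)$ is nonsingular and the bounds on $J$ and $J^{-1}$ follow. The value of $\|J^{-1}b\|$ follows from $G'(x_0)e_1=ae_1$.

Next write $G''=H_0+H_1$, where
$$H_0x\bar x=(t\bar t-y^T\bar y,\;t\bar y+\bar ty,\;0,\;0).$$
Then
$$\|H_0x\bar x\|^2=t^2\bar t^2+(y^T\bar y)^2+t^2\|\bar y\|^2+\bar t^2\|y\|^2\le\|x\|^2\|\bar x\|^2,$$
so $\|A^{-1}H_0\|\le1/a$. The four terms of (10) that contain $\delta$ give
$$\|H_1\|\le2\delta+\tfrac12\delta^3+\delta M+2\delta\le6\omega.$$
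The bound $K_\omega$ now follows from $J^{-1}H=(I+A^{-1}E)^{-1}A^{-1}(H_0+H_1)$.

For part 3, suppose that $\|F(x)\|<\frac12$. Then $\|G_3(x)\|$ and $|G_4(x)|$ are less than $\delta^4/32$. Since $\|g(y)\|\ge1$, we get
$$\|u\|\ge\tfrac12\delta,\qquad v\ge\delta\|u\|^2-\tfrac1{16}\delta^3.$$
Consequently
$$v-\tfrac14\delta^2\|u\|\ge\tfrac12\delta\|u\|^2-\tfrac1{16}\delta^3\ge\tfrac1{16}\delta^3.$$
Using $y^TSy=0$ and $\|Sy\|=\|y\|$, we obtain
$$(Sy)^TG_2(x)\ge\delta\big(v-\tfrac14\delta^2\|u\|\big)\|y\|^2\ge\Lambda^{-1}\|y\|^2.$$
Hence $\Lambda\|G_2(x)\|\ge\|y\|$. Finally, $G_1^2\ge G_1-\frac14$ gives
$$\|F(x)\|^2\ge G_1(x)-\tfrac14+\|y\|^2=\tfrac14+\tfrac12t^2+\tfrac12\|y\|^2\ge\tfrac14,$$
which is a contradiction. $\square$

**Lemma 4.** *Let $\mu>1$ and $0\le\eta<\eta^*$. There are rational numbers $a$ and $\omega$, depending only on $h$, $\theta$ and $\eta$, such that the model in Lemma 3 has $\eta\|b\|<\frac12$ and, whenever $g$ is solvable, satisfies Standard Assumptions 1 with $K=K_\omega$ and $s^*=x^*-x_0$.*

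**Proof.** Choose $a$ with $\eta<1/(1+a^2)<\eta^*$. The first inequality says that $\eta\|b\|<\frac12$. The second says that $\nu=1+a^{-2}$ is less than $\mu$. As $\omega\to0$ we have $K_\omega\to1/a$, and therefore
$$K_\omega\frac{1+a^2}{2a}\to\frac\nu2<h,\qquad K_\omega^2(1+a^2+2\omega^2)\to\nu<\theta^2.$$
These expressions do not depend on $g$, so any sufficiently small $\omega$ will do. $\square$

**Theorem 2.** *Let $\mu>1$ and $0\le\eta<\eta^*$. Suppose that a polynomial time algorithm returns a step with $\|T(s)\|\le\eta\|b\|$ for every input that satisfies Standard Assumptions 1 with $T'(s^*)$ nonsingular. Then P = NP.*

**Proof.** In the positive one-in-three problem we are given a list of three-element subsets of $\{1,\dots,m\}$. The question is whether some set contains exactly one element of each triple. This problem is NP-complete ([14], [7, problem LO4]).

By adding unused elements we may assume that $m=N^2$ with $N$ even. Write $\zeta=Nz$. Let the first $m$ components of $g$ be
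$$g_i(z)=2(\zeta_i^2-1),$$
and add the component $2(\zeta_i+\zeta_j+\zeta_l+1)$ for each triple $\{i,j,l\}$. For $M$ take the sum of the absolute values of the entries of $g(0)$, $g'(0)$ and $g''$. It is polynomially bounded.

If the instance has a solution, put $\zeta_i=1$ on the chosen set and $\zeta_i=-1$ elsewhere. Then $z^*=\zeta/N$ is a unit vector with $g(z^*)=0$, so $g$ is solvable.

Conversely, suppose that $\|g(z)\|<1$ for some $z$. Then $|\zeta_i-\operatorname{sign}\zeta_i|\le|\zeta_i^2-1|<\frac12$ for all $i$. For every triple, the even integer
$$\operatorname{sign}\zeta_i+\operatorname{sign}\zeta_j+\operatorname{sign}\zeta_l+1$$
has absolute value less than two, so it is zero. The signs therefore solve the instance. Thus $g$ is separated if the instance has no solution.

We next show that $F'(x^*)$ is nonsingular in the solvable case. A null vector $(\bar t,\bar y,\bar u,\bar v)$ satisfies
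$$z^{*T}\bar y=0,\qquad \bar tz^*+\delta\bar vSz^*+\tfrac14\delta^3D(\bar u)z^*=0,\qquad\bar u=\delta g'(z^*)\bar y,\qquad\bar v=0.$$
For $i\le m$ we have $\bar u_i=4\delta mz_i^*\bar y_i$ and $m(z_i^*)^2=1$, so $D(\bar u)z^*=4\delta\bar y$. The second equation becomes $\bar tz^*+\delta^4\bar y=0$. Since $\bar y$ is orthogonal to $z^*$, we get $\bar t=0$ and $\bar y=0$, and then $\bar u=0$.

Now form the model with the constants of Lemma 4. Run the algorithm up to its polynomial time bound, and accept if it returns an $s$ with $\|T(s)\|<\frac12$. If the instance has a solution, we accept by Lemma 4. If it has none, Lemma 3 shows that no such $s$ exists. This decides the instance in polynomial time. $\square$

Theorems 1 and 2 establish (6). Since the function (11) is quadratic, the lower bound applies to a complete run of an iterative method as well as to one step.

**Corollary 1.** *Assume that P ≠ NP, and let $\mu>1$ and $0\le\eta<\eta^*$. No iterative method, whatever derivatives and factorizations it uses, reaches $\|F(x_k)\|\le\eta\|F(x_0)\|$ in polynomial total time for all quadratic systems that satisfy (5) at $x_0$ with a nonsingular solution $x_0+s^*$.*

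**Proof.** The vector $s=x_k-x_0$ satisfies $T_0(s)=F(x_k)$, so Theorem 2 applies. $\square$

It is classical that general quadratic systems are NP-hard to solve; see Hillar and Lim [11], and Ahmadi and Zhang [1] for gradients of cubic polynomials. The tensor methods of Schnabel and Frank [15] use a second order term of low rank, which keeps the model cheap to solve. The reductions known to us do not control $h$ or $\theta$ and give no sharp value for the relative residual. Recent lower bounds for nonlinear systems concern other settings. Montanari and Subag [12] characterize the residual that Lipschitz algorithms can reach for random polynomial equations on a sphere, and Yudin and Gasnikov [17] bound the number of calls to a linearization oracle.

## 4. Well conditioned models

In Theorem 2 the condition number of $J$ grows polynomially with $n$ because of the factor $\Lambda$. We give three results in which it stays bounded. The first shows that the transition at $\mu=1$ does not depend on the scaling.

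**Corollary 2.** *Let $\mu>1$ and $c>0$. Unless P = NP, no polynomial time algorithm guarantees the forcing term $n^{-c}$ under Standard Assumptions 1, even if $J=I$ and $T'(s^*)$ is nonsingular.*

**Proof.** Replace the model in the proof of Theorem 2 by $J^{-1}T$. This leaves the quantities in Standard Assumptions 1 unchanged. If $g$ is separated, Lemma 3 shows that the relative residual is everywhere at least
$$\frac{a}{(1+a^2)(a+2)\Lambda},$$
and $\Lambda$ is polynomially bounded. Append polynomially many unknowns $s_i$ with equations $s_i=0$, until $n^{-c}$ is smaller than this number. A step with forcing term $n^{-c}$ then distinguishes the two cases. $\square$

The second result keeps the full value $\eta^*$. By Lemma 3 it is enough to find hard test maps with a constant bound $M$. The exponential time hypothesis (ETH) states that 3-SAT with $m$ variables cannot be decided in time $2^{\gamma m}$ for some $\gamma>0$. For a Hermitian matrix $Q$ on $\mathbb C^d\otimes\mathbb C^d$, let
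$$\operatorname{val}(Q)=\max\{(p\otimes q)^*Q(p\otimes q):\|p\|=\|q\|=1\}.$$
We use the following theorem of Harrow and Montanaro [10]; see also [3, Section 1]. *Under ETH, no polynomial time algorithm distinguishes $\operatorname{val}(Q)=1$ from $\operatorname{val}(Q)\le\frac12$ for matrices with $0\preceq Q\preceq I$.*

**Theorem 3.** *Assume ETH, and let $\mu>1$ and $0\le\eta<\eta^*$. There is a constant $\kappa_0=\kappa_0(h,\theta,\eta)$ such that no polynomial time algorithm guarantees the forcing term $\eta$ for all inputs that satisfy Standard Assumptions 1 and $\kappa(J)\le\kappa_0$. Here $T'(s^*)$ is allowed to be singular.*

**Proof.** Round $Q$ to a Hermitian matrix $\tilde Q$ with rational real and imaginary parts and $\|\tilde Q-Q\|\le\frac18$. Then $\|\tilde Q\|\le\frac98$, and $\operatorname{val}(\tilde Q)$ is at least $\frac78$ in the first case and at most $\frac58$ in the second.

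Write $2z=(p,q,w,\xi)\in\mathbb C^d\times\mathbb C^d\times\mathbb C^{d^2}\times\mathbb C$, regarded as a real vector of even dimension. Define
$$g(z)=50\Big(\|p\|^2-1,\;\;\|q\|^2-1,\;\;|\xi|^2-1,\;\;w-p\otimes q,\;\;w^*\tilde Qw-\tfrac34-(\operatorname{Re}\xi)^2\Big),$$
and append zero components so that $r\ge m$. Since $\|p\otimes q\|=\|p\|\|q\|$, this is a test map whose bound $M$ is an absolute constant.

If $\operatorname{val}(\tilde Q)\ge\frac78$, take maximizing unit vectors $p$ and $q$ and put $w=p\otimes q$. Then $w^*\tilde Qw-\frac34$ lies in $[\frac18,\frac38]$, so it equals $(\operatorname{Re}\xi)^2$ for some $\xi$ with $|\xi|=1$. This gives a zero of $g$ with $\|z\|=1$, so $g$ is solvable.

Now let $\operatorname{val}(\tilde Q)\le\frac58$, and suppose that $\|g(z)\|<1$. Then $\|p\otimes q\|<1.02$ and $\|w-p\otimes q\|<0.02$. Hence
$$w^*\tilde Qw\le\tfrac58(1.02)^2+\tfrac98(0.02)(2.06)<0.7.$$
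The fifth block of $g(z)$ is then less than $-2.5$, a contradiction. So $g$ is separated.

With the constants of Lemma 4, both $\delta$ and $\Lambda$ are independent of $Q$ and $d$. Lemma 3 gives $\kappa(J)\le\kappa_0:=2\beta(a+2)\Lambda$. As in Theorem 2, an algorithm with forcing term $\eta$ would distinguish the two cases. $\square$

The third result shows that, without a bound on the distance to the zero, the value $1-1/(2h)$ is optimal already for $J=I$.

**Theorem 4.** *Let $h>\frac12$, $\theta=\infty$ and $0\le\eta<1-1/(2h)$. Unless P = NP, no polynomial time algorithm guarantees the forcing term $\eta$ under Standard Assumptions 1, even if $J=I$ and $T'(s^*)$ is nonsingular.*

**Proof.** We may take $\eta$ rational. Choose a rational $h_0\in(\frac12,h)$ with $\eta h_0<h_0-\frac12$. For an instance of the positive one-in-three problem, define the quadratic form
$$\phi(\zeta_0,\dots,\zeta_m)=\zeta_0^2-\sum_{\{i,j,l\}}(\zeta_i+\zeta_j+\zeta_l-\zeta_0)^2.$$
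If the instance has a solution, then $\phi(\zeta^*)=1$ for some $\zeta^*\in\{0,1\}^{m+1}$. Otherwise $\phi\le0$ on $\{0,1\}^{m+1}$.

Let $M$ be one plus the sum of the absolute values of the coefficients of $\phi$. Put $\delta=\omega/M$ for a rational $0<\omega\le1/(2h_0)$, and define
$$T(t,y)=\big(h_0+t+\tfrac12t^2-h_0\phi(\delta y),\;\;y_0-\delta y_0^2,\;\dots,\;y_m-\delta y_m^2\big).$$
Then $J=I$, $\|b\|=h_0$ and $\|H\|\le K:=1+2(h_0+1)\omega$. Fix $\omega$ so small that $Kh_0\le h$ and $h_0-\frac12-6h_0^2\omega>\eta h_0$.

If the instance has a solution, then $s^*=(0,\zeta^*/\delta)$ is a zero, and $T'(s^*)$ is triangular with diagonal entries $\pm1$.

Suppose that it has none, and that $\|T(t,y)\|\le\eta h_0$. With $\zeta=\delta y$ we have $|\zeta_i(1-\zeta_i)|\le\delta h_0$, so every $\zeta_i$ is within $2\delta h_0\le1$ of $0$ or $1$. Rounding changes each product $\zeta_i\zeta_j$ by at most $6\delta h_0$, and therefore $\phi(\zeta)\le6h_0\omega$. The first component of $T$ is then at least $h_0-\frac12-6h_0^2\omega>\eta h_0$, a contradiction. The proof is completed as in Theorem 2. $\square$

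For $J=I$ and finite $\theta$ with $\mu>1$, we do not know the exact optimal forcing term.

## 5. Numerical illustration

On the line through $x_0$ in the direction $e_1$, the system (11) reduces to
$$F(x_0+awe_1)=a^2\big(h_0+w+\tfrac12w^2\big)e_1,\qquad h_0=\frac{1+a^2}{2a^2},\qquad w\in\mathbb R.$$
The methods considered in [16] stay on this line as long as their matrices are nonsingular and the solves are exact. Their first steps are:

- Newton (N): $w=-h_0$.
- Halley class: $w=-h_0-h_0^2/(2-2\alpha h_0)$, which includes Chebyshev (C), Halley (H) and super-Halley (SH).
- Modified super-Halley with two inner iterations (MSH): $w=-h_0-\frac12h_0^2(1+h_0)$.
- Schröder (S): $w=-h_0/(1-h_0)$.

**Table 1.** Relative residual after one step on the system (11), evaluated from the formulas above.

| $h_0$ | $1-1/(2h_0)$ | N | C | H | SH | MSH | S |
|---|---|---|---|---|---|---|---|
| 0.6 | 0.167 | 0.300 | 0.207 | 0.184 | 0.169 | 0.177 | 0.375 |
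| 0.8 | 0.375 | 0.400 | 0.384 | 0.444 | 1.600 | 0.463 | 6.000 |
| 1.5 | 0.667 | 0.750 | 1.547 | 9.000 | 1.688 | 4.324 | 6.000 |

For $h_0=0.6$ the super-Halley step is within two percent of the optimal value on this example. For $h_0=1.5$ none of the five steps that use second derivatives satisfies (4) with a forcing term below one. Algorithm 2.1 approaches the second column in every row as $\omega$ and $\varepsilon$ tend to zero. By the proof of Theorem 2, no polynomial time method can guarantee a smaller value on this family unless P = NP, even on those members that have a nonsingular solution.
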